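\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bW}{\bar W}
\newcommand{\bx}{\bar\xi}
\numberwithin{equation}{section}

\title{Necessary and sufficient conditions for the invariance principle of the randomly projected norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\in\R^n$ and $S\in\R^{m\times n}$ be independent, each with standardized i.i.d.\ entries, distributed as $x$ and $s$. Duan, Popescu and Matzinger proved that
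\[
\frac{\|SX\|^2-mn}{\sqrt{\sigma^2m^2n+2mn^2}}\longrightarrow\mathcal N(0,1),\qquad \sigma^2=\E x^4-1,
\]
when $m,n\to\infty$, $m/n\to0$ and $\E s^4<\infty$, and conjectured the rate $m^{-1/2}+n^{-1/2}$. Assuming only second moments, we prove upper and lower bounds for the Kolmogorov distance to the normal law. They hold for all $m,n$ and every scaling, and they match up to an additive term of the conjectured order. For $0<\sigma<\infty$ it follows that the limit above holds with no restriction on $m/n$ if and only if $\p(|s|>t)=o(t^{-8/3})$. The conjectured rate holds if and only if $\E x^6<\infty$ and $\p(|s|>t)=O(t^{-10/3})$.
\end{abstract}

\section{Introduction}

High dimensional data are expensive to store and to compare, and a common remedy is to multiply them by a random matrix with few rows. This is justified by the lemma of Johnson and Lindenstrauss \cite{JL}: any $k$ points can be mapped linearly to dimension $O(\epsilon^{-2}\log k)$ while all distances change by a factor $1\pm\epsilon$ at most. The matrices used in practice may be far from Gaussian. Very sparse projections \cite{LHC}, for example, have a fourth moment that grows with the dimension.

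When the data are themselves random, one can ask whether their distribution survives the projection. Duan, Popescu and Zhou \cite{DPZ} answered this for the inner product of two independent vectors, and Duan, Popescu and Matzinger \cite{DPM} treated the norm. Let the entries $x$ of $X\in\R^n$ and $s$ of $S\in\R^{m\times n}$ be standardized with finite fourth moments, and put $\sigma^2=\E x^4-1$. The main theorem of \cite{DPM} states that, if $m,n\to\infty$ and $m/n\to0$, then
\begin{equation}\label{eq:DPM}
\frac{\|SX\|^2-mn}{b_0}\longrightarrow\mathcal N(0,1),\qquad b_0^2:=\sigma^2m^2n+2mn^2 .
\end{equation}
(Their variance also contains a negligible multiple of $mn$.) They left open the case where $m/n$ does not tend to zero. They also conjectured that the error in \eqref{eq:DPM} is $O(m^{-1/2}+n^{-1/2})$ when $\sigma>0$, $\E x^6<\infty$ and $\E s^8<\infty$.

Since $SX$ is a sum of $n$ independent vectors, general results on such sums apply to it. Under fourth moments, \cite{PS,XZW,FK} cover $m=o(n)$. In particular Fang and Koike \cite[Corollary 3.1]{FK} approximate $\|SX\|^2/n$ by $\chi^2_m$ with error $O(n^{-1/8}+(m/n)^{1/6})$; see \cite{NSSU} for recent fourth moment bounds on Euclidean balls. This approximation fails in general unless $m/n\to0$ \cite[Proposition 3.1]{FK}. Sketches of deterministic vectors are studied in \cite{WZD}, and projections of $\ell_p^n$-balls onto uniformly random subspaces in \cite{APT,JP}.

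For heavy tails the closest work is that of Kabluchko and Marynych \cite[Theorems 3.1 and 3.2]{KM}, which corresponds to $x\equiv1$. They prove a CLT for all $m,n\to\infty$ when $\E s^4<\infty$. When $s^2$ is attracted to an $r$-stable law, $1<r<2$, they obtain a normal limit for $n>m^{\nu+\delta}$ and a stable limit for $n<m^{\nu-\delta}$, where $\nu=(2-r)/(2r-2)$ and $\delta>0$. As $\nu=1$ for $r=4/3$, the exponent $8/3$ is already visible there. These theorems give no rates, and no criterion for general tails.

\subsection{Setting and results}

Throughout, the entries $x_i$ of $X$ are copies of $x$, the entries $S_{k,i}$ of $S$ are copies of $s$, and all these variables are independent. The only standing assumption is
\begin{equation}\label{eq:ass}
\E x^2=1,\qquad \E s=0,\qquad \E s^2=1 .
\end{equation}
Let $G$ be standard normal and let $d_K$ be the Kolmogorov distance. For a scale $b>0$ put
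\[
W=\frac{\|SX\|^2-mn}{b},\qquad \Delta=d_K(W,G),\qquad \ep=\frac1{\sqrt m}+\frac1{\sqrt n}.
\]

In Section \ref{sec:col} we define an explicit quantity $\Lambda$ from truncated moments of $x^2$ and $x^2s^2$. In Section \ref{sec:main} we prove the main result, Theorem \ref{thm:main}:
\[
\Delta+\ep\ \asymp\ \min(1,\Lambda)+\ep .
\]
The constant in the upper bound is absolute, and the one in the lower bound depends only on $\E|x^2-1|$. We then determine exactly when \eqref{eq:DPM} holds (Theorem \ref{thm:clt}) and what replaces it otherwise (Theorem \ref{thm:id}). Section \ref{sec:rate} characterizes each polynomial rate up to the conjectured one (Theorem \ref{thm:rate}), and in particular proves the conjecture of \cite{DPM}.

Constants in $\lesssim$ and $O(\cdot)$, as well as $c,C>0$, are absolute unless stated otherwise.

\section{Norm of a single column under second moments}\label{sec:col}

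Let $Z_i=b^{-1/2}x_iS_{\cdot,i}\in\R^m$ and $\xi_i=\|Z_i\|^2-m/b$. The $Z_i$ are i.i.d.\ and centered, with covariance $b^{-1}\mathrm{Id}$, and $\E\xi_i=0$. As in \cite{KM}, we separate the diagonal terms:
\[
W=\sum_i\xi_i+\sum_{i\ne j}\langle Z_i,Z_j\rangle .
\]
This section expresses the truncated moments of $\xi=\xi_1$ through the laws of $x$ and $s$.

\begin{definition}
Let $\psi_2(y)=\min(|y|,y^2)$, $\psi_3(y)=\min(|y|,|y|^3)$, and
\[
\eta=\frac{m(x^2-1)}b,\qquad \zeta=\frac{x^2s^2}b,\qquad \gamma^2=\frac{2mn^2}{b^2}.
\]
We define
\[
V=\gamma^2+n\E\psi_2(\eta)+mn\E\psi_2(\zeta),\qquad L=n\E\psi_3(\eta)+mn\E\psi_3(\zeta),
\]
and $\Lambda=L+|V-1|$. With $\omega=\E|x^2-1|$, we put $\kappa=1+\omega^{-3}$ if $\omega>0$, and $\kappa=1$ if $\omega=0$.
\end{definition}

All these quantities are finite under \eqref{eq:ass}. Both $\psi_j$ are $3$-Lipschitz, $\psi_3\le\psi_2$, and $|\psi_2(y)-y^2|\le|y|^3$. The ratio $\psi_j(y)/y$ is nondecreasing for $y>0$, so $\psi_j$ is superadditive there. If $N\ge0$ is integrable, then $\E N\one_{N\ge\E N/2}\ge\E N/2$, and the same monotonicity gives
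\begin{equation}\label{eq:jensen}
\psi_j(\E N)\le 8\,\E\psi_j(N).
\end{equation}
Most of the work is done under the condition $V\le2$. Then $b\ge n\sqrt m$, so
\begin{equation}\label{eq:basic}
\frac nb\le\ep,\qquad \frac{mn}{b^2}\le\frac1n,\qquad \ell:=L+\ep\le4 .
\end{equation}
Applying \eqref{eq:jensen} to $\zeta$ given $s$, and to $|\eta|$, we also get
\begin{equation}\label{eq:basic2}
m\E\psi_2(s^2/b)\le\frac{16}n,\qquad \frac{m\omega}b\le\frac{16}{\sqrt n}.
\end{equation}

\begin{lemma}\label{lem:col}
If $V\le2$, then
\begin{enumerate}[(a)]
\item $n\E\psi_3(\xi)\lesssim\ell$;
\item $|\gamma^2+n\E\psi_2(\xi)-V|\lesssim\ell$, and in particular $n\E\psi_2(\xi)\lesssim1$;
\item $L\lesssim|n\E\xi e^{-\xi^2/4}|+\kappa\ep$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=\sum_{k\le m}\zeta_k-m/b$ with $\zeta_k=x^2s_k^2/b$, where the $s_k$ are independent copies of $s$.

\emph{(a) and (b).} We have $\xi=\eta+A+B$, where $A$ and $B$ are the sums $\sum_k\zeta_k\one_{\zeta_k\le1}$ and $\sum_k\zeta_k\one_{\zeta_k>1}$, each centered conditionally on $x$. Clearly $n\E|B|\le2L$. Put $v_j=m\E(\zeta^j\one_{\zeta\le1}\mid x)$. Rosenthal's inequality \cite{Ros} gives
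\[
\E(|A|^3\mid x)\lesssim v_3+v_2^{3/2}.
\]
Note that $mx^2/b\le2\eta$ when $x^2>2$. There are three cases.
\begin{itemize}
\item If $x^2\le2$, then $v_2\le4m\E\psi_2(s^2/b)\lesssim1/n$ by \eqref{eq:basic2}.
\item If $x^2>2$ and $\eta\le1$, then Cauchy--Schwarz gives $v_2^2\le v_3\,mx^2/b\le2v_3\eta$. Hence $v_2^{3/2}\lesssim v_3+\eta^3$.
\item If $x^2>2$ and $\eta>1$, then $v_2+\E(|A|\mid x)\le3mx^2/b\le6\psi_3(\eta)$.
\end{itemize}
Let $\Omega$ be the union of the first two cases, $A'=A\one_\Omega$ and $\eta'=\eta\one_{|\eta|\le1}$. We have shown that
\[
n\E|\xi-\eta'-A'|\lesssim L,\qquad n\E|\eta'+A'|^3\lesssim\ell .
\]
This proves (a). Since $\E(A'\mid x)=0$, it also gives
\[
n\E\psi_2(\xi)=n\E\eta'^2+n\E A'^2+O(\ell).
\]
Next, $0\le v_2-\E(A^2\mid x)\le mx^4/b^2$, and on $\Omega$ the last quantity is at most $4m/b^2+4\psi_2(\eta)/m$. Together with the third case, this yields $n\E A'^2=n\E v_2+O(\ell)$. Finally $0\le V-\gamma^2-n\E\eta'^2-n\E v_2\le L$, and (b) follows.

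\emph{(c).} Let $H(y)=1-e^{-y^2/4}$ and $J(y)=yH(y)$. Then $\E J(\xi)=-\E\xi e^{-\xi^2/4}$. The function $J$ is odd and is comparable to $\psi_3$ on $[0,\infty)$. Considering $N\ge2a$ and $N<2a$ separately, we find
\begin{equation}\label{eq:J}
J(N-a)\ge c\,\psi_3(N)-Ca^3\qquad(N\ge0,\ a>0).
\end{equation}

Suppose $\omega>0$, and take $N=\sum_k\zeta_k$ and $a=m/b$. Superadditivity gives $\E\psi_3(N)\ge m\E\psi_3(\zeta)$. By \eqref{eq:jensen} given $x$, we also have $8\E\psi_3(N)\ge\E\psi_3(mx^2/b)\ge\E\psi_3(\eta)-a^3$. Hence $n\E J(\xi)\ge cL-Cna^3$, and $na^3\lesssim\kappa\ep$ by \eqref{eq:basic2}.

Suppose $\omega=0$. Then $\eta=0$, and $\xi$ is the sum of the i.i.d.\ centered variables $\tilde\zeta_k=\zeta_k-1/b$. With $\xi'=\xi-\tilde\zeta_1$,
\[
\E J(\xi)=m\E\,\tilde\zeta_1\big[H(\xi'+\tilde\zeta_1)-H(\xi')\big].
\]
Since $|H(y+z)-H(y)-H(z)|\lesssim|y|\min(1,|z|)$, we obtain
\[
n\E J(\xi)=mn\E J(\tilde\zeta_1)+O\big(\E|\xi'|\cdot mn\E\psi_2(\tilde\zeta_1)\big).
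\]
Here $mn\E\psi_2(\tilde\zeta_1)\le V+mn/b^2\le3$, while $\E|\xi'|\le\E|\xi|\lesssim n^{-1/2}$ by (b) and \eqref{eq:jensen}. Now \eqref{eq:J} with $N=\zeta_1$ and $a=1/b$ gives $n\E J(\xi)\ge cL-C\ep$.
\end{proof}

\section{Distribution of the norm under projection and embedding}\label{sec:main}

When fourth moments exist, the variance of $\|SX\|^2$ is $\sigma^2m^2n+2mn^2$ plus a multiple of $mn$ \cite{DPM}. These three terms come from $\|X\|^2$, from the inner products of different columns, and from the squares of single entries. The quantity $V$ has one truncated term for each. Thus $|V-1|$ measures the error in the choice of scale, and $L$ plays the role of a Lyapunov ratio.

\subsection{Two-sided Berry--Esseen bound for the norm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all laws satisfying \eqref{eq:ass}, all $m,n\ge1$ and all $b>0$,
\[
\Delta\le C(\Lambda+\ep)\qquad\text{and}\qquad\min(1,\Lambda)\le C(\Delta+\kappa\ep).
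\]
\end{theorem}

\begin{remark*}
Fix the law of $x$, and let $b$ and the law of $s$ depend on $m,n\to\infty$ in any way. Then $W\to\mathcal N(0,1)$ if and only if $L\to0$ and $V\to1$.

For example, let $\E x^6<\infty$, and let $s=\pm p^{-1/2}$ with probability $p/2$ each and $s=0$ otherwise. With $b^2=b_0^2+mn\E x^4/p$ we have $\gamma^2+n\E\eta^2+mn\E\zeta^2=1$, so $\Lambda\le2n\E|\eta|^3+2mn\E\zeta^3$. Hence $\Delta\le C_x(\ep+(mnp)^{-1/2})$, where $C_x$ depends on the law of $x$. Sparse projections therefore satisfy the CLT as soon as $mnp\to\infty$. This condition is also necessary, since $\p(S=0)=(1-p)^{mn}$.

The proof uses Stein's method. The main device is to remove from each column its component along $(1,\dots,1)$. What remains is centered given any symmetric function of the column. We can then truncate without recentering, and randomize the off-diagonal sum without changing the diagonal one. Remainders are bounded by the monotonicity and symmetry argument of Shao and Zhang \cite{SZ,Zh}. The upper bound ends with a recursive inequality in the manner of Bolthausen \cite{Bol}. The idea of reading a lower bound from a Stein identity is due to Hall and Barbour \cite{HB}.
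\end{remark*}

\subsection{An approximate Stein identity}

The theorem is trivial if $\min(m,n)<4$. In this subsection we assume $m,n\ge4$ and $V\le2$, and we fix $K\ge1$. Let $u=m^{-1/2}(1,\dots,1)$ and
\[
I_i=\one\{|\xi_i|\le K,\ \max_kZ_{k,i}^2\le K\},\qquad p_i=\langle Z_i,u\rangle ,
\]
where $Z_{k,i}$ is the $k$-th coordinate of $Z_i$. Define $\bx_i=I_i\xi_i$, $Y_i=I_i(Z_i-p_iu)$ and
\[
\bW=\sum_i\bx_i+Q+R,\qquad Q=\sum_{i\ne j}\langle Y_i,Y_j\rangle,\qquad R=\sum_{i\ne j}p_ip_j .
\]
We omit the index for a generic column. If all $I_i=1$, then $\bW=W$. Markov's inequality and Lemma \ref{lem:col}(a) give, with constants independent of $K$,
\begin{equation}\label{eq:trunc}
d_K(W,\bW)\le n\p(I=0)\lesssim\frac\ell K,\qquad n|\E\bx|\le n\E|\xi|(1-I)\lesssim\ell .
\end{equation}
Put $T_i=\sum_{j\ne i}Y_j$, $q_i=\langle Y_i,T_i\rangle$ and $r_i=p_i\sum_{j\ne i}p_j$. Then
\[
\bW=W_1+D,\qquad D=\bx_1+2q_1+2r_1,
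\]
where $W_1$ does not depend on $Z_1$.

The coordinates of $Z$ are exchangeable, and $I,\bx,p$ are symmetric functions of them. Given $(\bx,p)$, the coordinates of $Y$ are therefore exchangeable, and they sum to zero. Hence
\begin{equation}\label{eq:key}
\E(Y\mid\bx,p)=0,\qquad \E YY^T=\rho\,(\mathrm{Id}-uu^T),\qquad \rho=\frac{\E\|Y\|^2}{m-1}\le\frac1b .
\end{equation}
The next lemma is an approximate form of the Stein identity for infinitely divisible laws (see \cite{AH}).

\begin{lemma}\label{lem:stein}
Let $F\in C^1(\R)$ satisfy $|F|,|F'|\le1$. Suppose that $F'$ has total variation at most $2$, or Lipschitz constant at most $2$. Then
\[
\big|\E\bW F(\bW)-\gamma^2\E F'(\bW)-n\E\bx_1F(W_1+\bx_1)\big|\le C_K\sqrt{\ep\ell}.
\]
Moreover $\E D^2\le C_K/n$. The constant $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $K$. We need the following five estimates, in which $\|\cdot\|_4$ is the $\ell^4$ norm on $\R^m$.
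\begin{enumerate}[(1)]
\item $n\E\bx^2\lesssim1$, \ $n\E|\bx|^3\lesssim\ell$, \ $\E\|Y\|^4\lesssim1/n+m^2/b^2$, \ $\E\|Y\|_4^4\lesssim1/n$.
\item $\E R^2\le2\ep^2$, \ $n\E r_1^2\le\ep^2$, \ $n\E q_1^2\le1$, \ $0\le\gamma^2-\E Q^2\lesssim\ep$.
\item $n^3\rho^2\E\|Y\|^4+n^2\E\langle Y_1,Y_2\rangle^4+n\E q_1^4\lesssim\ep^2$.
\item $n\E\bx_1^2q_1^2\lesssim\ep\ell$.
\item $n\rho\|T_1\|^2$ has mean $\E Q^2/2\le1$ and variance $O(\ep^2)$.
\end{enumerate}

(1) The first two bounds follow from Lemma \ref{lem:col}, and the third from $\|Y\|^2\le|\bx|+m/b$. For the fourth, $\|pu\|_4\le\|Z\|_4$, so
\[
\E\|Y\|_4^4\le16\,\E I\|Z\|_4^4\le16Km\E\psi_2(\zeta).
\]

(2) The first three bounds follow from $\E p=0$, $\E p^2=1/b$, \eqref{eq:key} and \eqref{eq:basic}. Also $\E Q^2=2n(n-1)(m-1)\rho^2\le\gamma^2$. By \eqref{eq:trunc},
\[
(m-1)(b^{-1}-\rho)=\E(1-I)\|Z-pu\|^2\le\E(1-I)\Big(|\xi|+\frac mb\Big)\lesssim\frac1n\Big(1+\frac mb\Big).
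\]
Thus $\gamma^2-\E Q^2\lesssim\frac1m+\frac1n+\frac nb(1+\frac mb)\lesssim\ep$.

(3) By (1), the first term is $O(n^2/b^2+m^2n^3/b^4)=O(\ep^2)$. For a partition $\nu$ of $\{1,2,3,4\}$ into $|\nu|$ blocks, let $M_\nu$ be the sum of the products of four coordinates of $Y$ over all index tuples whose pattern of coincidences is $\nu$. By exchangeability,
\[
\E\langle Y_1,Y_2\rangle^4=\sum_\nu\frac{(\E M_\nu)^2}{m(m-1)\cdots(m-|\nu|+1)} .
\]
By inclusion and exclusion, $M_\nu$ is a linear combination, with absolute coefficients, of products of power sums of $Y$ of total degree four. The first power sum vanishes, so $|M_\nu|\lesssim\|Y\|^4$. For $|\nu|=1$ we have $M_\nu=\|Y\|_4^4$. Therefore
\[
n^2\E\langle Y_1,Y_2\rangle^4\lesssim\frac1m+\frac{n^2}{m^2}\Big(\frac1n+\frac{m^2}{b^2}\Big)^2\lesssim\ep^2 .
\]
Given $Y_1$, the variable $q_1$ is a sum of i.i.d.\ centered terms. Hence
\[
\E q_1^4\le n\E\langle Y_1,Y_2\rangle^4+3n^2\rho^2\E\|Y\|^4 .
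\]

(4) We have $n\E\bx_1^2q_1^2\le n^2\rho\,\E\bx^2(|\bx|+m/b)\lesssim\frac nb(\ell+\frac mb)\lesssim\ep\ell$.

(5) The mean follows from \eqref{eq:key}. Separating diagonal and off-diagonal terms gives $\operatorname{Var}\|T_1\|^2\le2n\E\|Y\|^4+2\E Q^2$. Now use (3) and $n\rho\le\ep$.

\medskip
By (1), (2) and \eqref{eq:trunc}, we have $\E D^2\lesssim1/n$, $\E\bW^2\lesssim1$ and $|\E RF(\bW)|\lesssim\ep$. It remains to treat the other two parts of $\bW$. Let $g(w)$ be the variation of $F'$ on $(-\infty,w]$ under the first hypothesis on $F'$, and let $g(w)=2w$ under the second. In both cases $g$ is nondecreasing, $\E g(\bW)^2\lesssim1$, and for all real $w,h$
\begin{equation}\label{eq:taylor}
|F(w)-F(w-h)-hF'(w)|\le h\,\big(g(w)-g(w-h)\big).
\end{equation}

\emph{The diagonal part.} Since $n\E|\bx_1r_1|\lesssim\ep$ by (1) and (2),
\[
n\E\bx_1F(W_1+\bx_1)=\sum_i\E\bx_iF(\bW-2q_i)+O(\ep).
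\]
The variable $\bW-2q_i$ depends on $Z_i$ only through $(\bx_i,p_i)$. So $\E|\bx_i|q_i\,g(\bW-2q_i)=0$ by \eqref{eq:key}, and \eqref{eq:taylor} gives
\[
\Big|\sum_i\E\bx_i\big[F(\bW)-F(\bW-2q_i)\big]\Big|\le2\E\Big|\sum_i\bx_iq_i\Big|+2\E\Big[g(\bW)\sum_i|\bx_i|q_i\Big].
\]
Take $c_i=\bx_i$ or $c_i=|\bx_i|$. The terms of $\sum_ic_iq_i=\sum_{i<j}(c_i+c_j)\langle Y_i,Y_j\rangle$ are orthogonal, again by \eqref{eq:key}. Hence $\E(\sum_ic_iq_i)^2\le2n\E\bx_1^2q_1^2\lesssim\ep\ell$, and
\[
\sum_i\E\bx_iF(\bW)=n\E\bx_1F(W_1+\bx_1)+O(\sqrt{\ep\ell}).
\]

\emph{The off-diagonal part.} Let $Z_i'$ and $Y_i'$ be obtained from $Z_i$ and $Y_i$ by a uniform permutation $\pi_i$ of the coordinates. The $\pi_i$ are independent of each other and of $(X,S)$. Put $d_i=\langle Y_i-Y_i',T_i\rangle$, so that $\E(d_i\mid X,S)=q_i$. The pair $(Z_i,Z_i')$ is exchangeable, and exchanging it turns $(\bW,d_i)$ into $(\bW-2d_i,-d_i)$. Consequently
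\[
\E QF(\bW)=\frac12\sum_i\E d_i\big[F(\bW)-F(\bW-2d_i)\big].
\]
By \eqref{eq:taylor} and the same exchange,
\begin{align}
\Big|\E QF(\bW)-\E\Big[F'(\bW)\sum_id_i^2\Big]\Big|
&\le\sum_i\E|d_i|d_i\big[g(\bW)-g(\bW-2d_i)\big]\nonumber\\
&=2\E\Big[g(\bW)\sum_i|d_i|d_i\Big].\label{eq:Q}
\end{align}
Let $\E_i$ denote integration over $(Z_i,\pi_i)$. Then $\E_i|d_i|d_i=0$ and $\E_id_i^2=2\rho\|T_i\|^2$. By (2) and (5), $\E|\sum_i\E_id_i^2-\gamma^2|\lesssim\ep$. Thus \eqref{eq:Q} gives $\E QF(\bW)=\gamma^2\E F'(\bW)+O(\ep)$, and the lemma follows, once we show that
\begin{equation}\label{eq:var}
\E\Big(\sum_ih_i\Big)^2\lesssim\ep^2,\qquad h_i=H(d_i)-\E_iH(d_i),
\end{equation}
both for $H(d)=d^2$ and for $H(d)=|d|d$.

First, $n\E h_1^2\le16n\E q_1^4\lesssim\ep^2$. Define $\tilde d_1,\tilde h_1$ like $d_1,h_1$, with $T_1-Y_2$ in place of $T_1$. Define $\tilde h_2$ similarly, with $T_2-Y_1$. Then $\tilde h_1$ does not depend on $(Z_2,\pi_2)$, while $\E_2h_2=\E_2\tilde h_2=0$. The same holds with the indices reversed. Therefore
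\[
|\E h_1h_2|=|\E(h_1-\tilde h_1)(h_2-\tilde h_2)|\le\E\big(H(d_1)-H(\tilde d_1)\big)^2\lesssim\E e^2\tilde d_1^2+\E e^4,
\]
where $e=d_1-\tilde d_1=\langle Y_1-Y_1',Y_2\rangle$. Given $(Y_1,Y_1')$, the variables $e$ and $\tilde d_1$ are independent. So $\E e^2\tilde d_1^2\le16n\rho^2\E\|Y\|^4$. Also $\E e^4\le16\E\langle Y_1,Y_2\rangle^4$. By (3), $n^2|\E h_1h_2|\lesssim\ep^2$, which proves \eqref{eq:var}.
\end{proof}

\subsection{Proof of the two-sided bound}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
We may assume $\Lambda\le1$, so that $V\le2$. Take $K=1$, and put $\lambda=\Lambda+\ep$ and $\bar\Delta=d_K(\bW,G)$. By \eqref{eq:trunc} it suffices to show $\bar\Delta\lesssim\lambda$. Since $\bx^2=I\psi_2(\xi)$, Lemma \ref{lem:col}(b) and \eqref{eq:trunc} give
\begin{equation}\label{eq:one}
|\gamma^2+n\E\bx^2-1|\lesssim\lambda .
\end{equation}
Let $\theta\ge\ep$, to be chosen later. We first bound the concentration of $W_1$. We have
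\[
n\E_1D^2\le3n\E\bx^2+12n\rho\|T_1\|^2+\frac{12n}b\Big(\sum_{j\ge2}p_j\Big)^2 .
\]
The last term has mean at most $12\ep^2$. By estimates (1) and (5) above, there is an absolute $C_0$ such that $\mathcal E=\{\E_1D^2\le C_0/n\}$ has probability $1-O(\ep^2)$. This event depends only on $Z_2,\dots,Z_n$. On it, $|D|\le\sqrt{2C_0}\,\theta$ with conditional probability at least $1/2$. Hence for every $y$,
\begin{equation}\label{eq:conc}
\p(|W_1-y|\le\theta)\le\p(\mathcal E^c)+2\p(|\bW-y|\le C\theta)\lesssim\theta+\bar\Delta .
\end{equation}

For $z\in\R$, let $f$ be the bounded solution of $f'(w)-wf(w)=\one_{w\le z}-\p(G\le z)$. By \cite[Lemma 2.3]{CGS}, $|f|,|f'|\le1$, and $wf(w)$ is increasing with oscillation at most $1$. So $f'$ has total variation at most $2$. Let $U$ be uniform on $[0,1]$ and independent of everything else, and put $F(w)=\E f(w+\theta U)$. Evaluating the equation for $f$ at $\bW+\theta U$ gives
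\begin{equation}\label{eq:smooth}
\bar\Delta\le\sup_z|\E F'(\bW)-\E\bW F(\bW)|+2\theta .
\end{equation}
Moreover $F'(w)=\text{const}+\int\Theta(w-y)\,\mu(dy)$, where $\mu$ is a signed measure of total variation at most $2$ and $\Theta(w)=\p(w+\theta U>0)$. In particular Lemma \ref{lem:stein} applies to $F$.

The function $\Theta$ rises linearly from $0$ to $1$ on $[-\theta,0]$. By \eqref{eq:conc}, $t\mapsto\E F'(W_1+t)$ has Lipschitz constant $O(1+\bar\Delta/\theta)$. Since $\bx_1$ is independent of $W_1$, Taylor's formula, \eqref{eq:trunc} and estimate (1) give
\begin{equation}\label{eq:lin}
n\E\bx_1F(W_1+\bx_1)=n\E\bx^2\cdot\E F'(W_1)+O\big(\ell(1+\bar\Delta/\theta)\big).
\end{equation}
Next we replace $W_1$ by $\bW$ on the right. We always have $|\Theta(w+D)-\Theta(w)|\le|D|/\theta$. For $|w|>2\theta$ this difference vanishes unless $|D|\ge|w|/2$, so it is at most $4D^2/w^2$. Thus on $\mathcal E$,
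\[
\E_1|\Theta(\bW-y)-\Theta(W_1-y)|\lesssim\frac\ep\theta\min\Big(1,\frac{\theta^2}{(W_1-y)^2}\Big).
\]
Summing \eqref{eq:conc} over intervals of length $\theta$ shows that the minimum has expectation $O(\theta+\bar\Delta)$. Adding $\p(\mathcal E^c)$ and integrating against $|\mu|$, we obtain
\[
|\E F'(\bW)-\E F'(W_1)|\lesssim\ep(1+\bar\Delta/\theta).
\]
Together with Lemma \ref{lem:stein}, \eqref{eq:one}, \eqref{eq:smooth} and \eqref{eq:lin}, this yields
\[
\bar\Delta\le2\theta+C_1\lambda(1+\bar\Delta/\theta)
\]
for an absolute $C_1\ge1$. The choice $\theta=2C_1\lambda$ gives $\bar\Delta\le10C_1\lambda$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We show that if $V\le2$ and $0<\tau\le1$, then
\begin{equation}\label{eq:claim}
L+|V-\tau^2|\lesssim\Delta_\tau+\kappa\ep,\qquad \Delta_\tau:=d_K(W,\tau G).
\end{equation}
This is enough. If $V\le2$, take $\tau=1$. If $V>2$, note that $V$ is continuous in $b$ and tends to $0$ as $b\to\infty$, so it equals $2$ at some scale $b'>b$. Apply \eqref{eq:claim} at that scale with $\tau=b/b'$. The distance on the right is then $\Delta$, and we get $1\lesssim\Delta+\kappa\ep$.

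To prove \eqref{eq:claim}, let
\[
F_1(w)=\sqrt{\frac2{2-\tau^2}}\exp\Big(-\frac{w^2}{2(2-\tau^2)}\Big),\qquad F_2=-2F_1' .
\]
Then $\E F_1(\tau G+y)=e^{-y^2/4}$ and $\E F_2(\tau G+y)=ye^{-y^2/4}$. For $j=1,2$ define
\[
\phi_j(w)=n\E\bx F_j(w+\bx),\qquad \Psi_j(w)=wF_j(w)-\gamma^2F_j'(w)-\phi_j(w).
\]
The norms of $F_j'(\cdot+y)-F_j'$ in $L^1(\R)$ and $L^\infty(\R)$ are $O(\min(1,|y|))$. So the same norms of $\phi_j'$ are $O(n|\E\bx|+n\E\psi_2(\xi))=O(1)$. In particular $\Psi_j$ has total variation $O(1)$, uniformly in $K$ and $\tau$.

Apply Lemma \ref{lem:stein} to a fixed multiple of $F_j$, and use $|\E\phi_j(W_1)-\E\phi_j(\bW)|\lesssim\E|D|$. This gives $|\E\Psi_j(\bW)|\le C_K\sqrt{\ep\ell}$. By \eqref{eq:trunc} and integration by parts,
\[
|\E\Psi_j(\tau G)|\le C_K\sqrt{\ep\ell}+C(\Delta_\tau+\ell/K).
\]
On the other hand $\E\,\tau GF_j(\tau G)=\tau^2\E F_j'(\tau G)$, so
\[
\E\Psi_1(\tau G)=-n\E\bx e^{-\bx^2/4},\qquad \E\Psi_2(\tau G)=\tau^2-\gamma^2-n\E\bx^2e^{-\bx^2/4}.
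\]
Both functions of $\bx$ are bounded, so replacing $\bx$ by $\xi$ costs $O(n\p(I=0))=O(\ell/K)$. Hence
\begin{equation}\label{eq:two}
|n\E\xi e^{-\xi^2/4}|+|\gamma^2+n\E\xi^2e^{-\xi^2/4}-\tau^2|\le C_K\sqrt{\ep\ell}+C(\Delta_\tau+\ell/K).
\end{equation}
By Lemma \ref{lem:col}(c), there is an absolute $C_2\ge1$ such that
\[
\ell\le C_2(\Delta_\tau+\kappa\ep+\ell/K)+C_K\sqrt{\ep\ell}.
\]
Fix $K=4C_2$ and use $C_K\sqrt{\ep\ell}\le\ell/4+C_K^2\ep$. It follows that $\ell\lesssim\Delta_\tau+\kappa\ep$. Finally $|y^2e^{-y^2/4}-\psi_2(y)|\lesssim\psi_3(y)$, so \eqref{eq:two} and Lemma \ref{lem:col}(a),(b) give $|V-\tau^2|\lesssim\ell+\Delta_\tau$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{CLT for the norm under exact tail conditions}

From now on the law of $x$ is fixed with $\E x^4=1+\sigma^2<\infty$, and constants may depend on the laws that are fixed.

\begin{theorem}\label{thm:clt}
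Along any sequence with $m,n\to\infty$, \eqref{eq:DPM} holds if and only if
\[
\beta:=mn\,\E\min\Big(\frac{s^2}{b_0},\frac{s^4}{b_0^2}\Big)\longrightarrow0 .
\]
For a fixed law of $s$ this has the following consequences.
\begin{enumerate}[(a)]
\item \eqref{eq:DPM} holds whenever $m,n\to\infty$ and $m/n\to0$ if and only if $\p(|s|>t)=O(t^{-8/3})$.
\item If $\sigma>0$, it holds whenever $m,n\to\infty$ if and only if $\p(|s|>t)=o(t^{-8/3})$.
\item If $\sigma=0$, it holds whenever $m,n\to\infty$ if and only if $\E s^4<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b=b_0$, so that $\gamma^2+n\E\eta^2=1$. If $\sigma>0$, put
\[
\hat x=\frac{x^2-1}\sigma,\qquad \alpha_n=\E\min\Big(\hat x^2,\frac{|\hat x|^3}{\sqrt n}\Big),
\]
and put $\alpha_n=0$ if $\sigma=0$. Then $\alpha_n\to0$. Since $|\eta|\le|\hat x|/\sqrt n$ (or $\eta=0$), both $n\E\psi_3(\eta)$ and $n\E(\eta^2-\psi_2(\eta))$ lie in $[0,\alpha_n]$. By \eqref{eq:jensen} and the inequality $\psi_2(x^2y)\le(1+x^4)\psi_2(y)$, the term $mn\E\psi_2(\zeta)$ lies between $\beta/8$ and $(2+\sigma^2)\beta$. Therefore
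\begin{equation}\label{eq:ab}
\beta/8-\alpha_n\le\Lambda\le2\alpha_n+2(2+\sigma^2)\beta ,
\end{equation}
and Theorem \ref{thm:main} gives the first assertion. For the others we use
\[
\p(s^2>b_0)\le\frac\beta{mn}\le2\int_0^\infty\min(y,1)\,\p(s^2>b_0y)\,dy .
\]
For $1<r<2$ this shows that
\begin{equation}\label{eq:tail}
\p(s^2>y)=O(y^{-r})\quad\Longrightarrow\quad\beta=O(mn\,b_0^{-r}).
\end{equation}
By dominated convergence the same holds with $o$ on both sides.

(a) Sufficiency follows from \eqref{eq:tail} and $mn\,b_0^{-4/3}\le(m/n)^{1/3}$. Conversely, suppose that $A=y^{4/3}\p(s^2>y)\to\infty$ along a sequence $y\to\infty$. Markov's inequality gives $A\le y^{1/3}$. Take $m=\lfloor y^{2/3}A^{-1/2}\rfloor$ and $n=\lfloor y/(2\sqrt m)\rfloor$. Then $m,n\to\infty$, $m/n\to0$, and eventually $b_0\le y$. So $\beta\ge mn\p(s^2>y)\sim A^{3/4}/2\to\infty$.

(b) The inequality of arithmetic and geometric means gives
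\begin{equation}\label{eq:amgm}
b_0^2\ge2\sqrt2\,\sigma(mn)^{3/2},
\end{equation}
so sufficiency follows from \eqref{eq:tail} with $o$. For necessity take $m=n$. Then $\beta\to0$ forces $n^2\p(s^2>\sqrt{\sigma^2+2}\,n^{3/2})\to0$, and monotonicity of the tail gives $\p(s^2>y)=o(y^{-4/3})$.

(c) Here $\E s^4\one_{s^2\le b_0}\le2n\beta\le\E s^4$, which proves sufficiency. If $\E s^4=\infty$, then for each $n$ we have $\beta\ge1$ for all large $m$.
\end{proof}

\subsection{Limit of the norm when the CLT fails}

When $\beta$ does not tend to zero, the large entries of $S$ contribute a sum of $mn$ i.i.d.\ variables, which is asymptotically independent of the normal part.

\begin{theorem}\label{thm:id}
Let $m,n\to\infty$, and let $b$ and the law of $s$ vary so that $V$ stays bounded. Put $\tilde\zeta=x^2(s^2-1)/b$. Then for every $t\in\R$,
\[
\E e^{itW}-\exp\Big(-\frac{b_0^2t^2}{2b^2}\Big)\big(\E e^{it\tilde\zeta}\big)^{mn}\longrightarrow0 .
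\]
\end{theorem}

\begin{proof}
Multiplying $b$ by $A\ge1$ divides $V$ by at least $A$, so we may assume $V\le2$. Fix $K$, and let
\[
\varphi(t)=\E e^{it\bW},\qquad \Upsilon(t)=-\gamma^2t^2/2+n\E(e^{it\bx}-1).
\]
On compact sets $\Upsilon'$ is bounded, uniformly in $m,n$. Apply Lemma \ref{lem:stein} to multiples of $\cos tw$ and $\sin tw$, and use $\E|D|\to0$. This gives $\varphi'=\Upsilon'\varphi+o(1)$ uniformly on compact sets. As in Tikhomirov's method \cite{Tik}, we integrate this equation and find $\varphi=e^\Upsilon+o(1)$. By \eqref{eq:trunc}, removing the truncation changes each side by $O(1/K)$. Letting $K\to\infty$ we obtain
\[
\E e^{itW}=\exp\big(-\gamma^2t^2/2+n\E(e^{it\xi}-1)\big)+o(1).
\]
Now $\E(e^{it\xi}\mid x)=e^{it\eta}(1+a)^m$, where $a=\E(e^{it\tilde\zeta}-1-it\tilde\zeta\mid x)$. By \eqref{eq:basic} and \eqref{eq:basic2}, for fixed $t$,
\[
m|a|=O\Big(\frac{1+x^4}n\Big),\qquad|\eta|=O\Big(\frac{|x^2-1|}{\sqrt n}\Big).
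\]
Since $|1+a|\le1$, we also have $|(1+a)^m-1-ma|\le\min(2m|a|,m^2|a|^2)$. Dominated convergence therefore gives
\[
n\E(e^{it\xi}-1)=n\E(e^{it\eta}-1)+mn\E a+o(1)=-\frac{\sigma^2m^2n\,t^2}{2b^2}+mn\E a+o(1).
\]
Finally $mn\E a$ is bounded, so $e^{mn\E a}=(1+\E a)^{mn}+o(1)$.
\end{proof}

\begin{remark*}
Take $x\equiv1$, and let $s^2$ be attracted to an $r$-stable law, $1<r<2$, with norming sequence $c_N$. By Karamata's theorem $V$ is bounded for $b=\max(b_0,c_{mn})$. The limit is normal if $b_0/c_{mn}\to\infty$ and stable if $b_0/c_{mn}\to0$. If the ratio has a finite positive limit, we obtain the convolution of a normal and a stable law. This recovers \cite[Theorem 3.2]{KM} and covers the range between its two cases.
\end{remark*}

\section{The conjectured rate of convergence}\label{sec:rate}

For sums of i.i.d.\ variables, Ibragimov \cite{Ibr} characterized the laws for which the normal approximation has a given polynomial rate. Theorem \ref{thm:main} gives such a characterization for the projected or embedded norm.

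\begin{theorem}\label{thm:rate}
Fix the laws of $x$ and $s$, with $0<\sigma<\infty$. Let $b=b_0$ and $0<\delta\le1$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\Delta=O(m^{-\delta/2}+n^{-\delta/2})$, uniformly in $m,n\ge1$.
\item $\Delta=O(n^{-\delta/2})$ along $m=n$.
\item $\p(|s|>t)=O(t^{-(8+2\delta)/3})$, and
\[
\p(|x|>t)=O(t^{-4-2\delta})\ \text{ if }\delta<1,\qquad \E x^6<\infty\ \text{ if }\delta=1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (c). By \eqref{eq:tail} with $r=(4+\delta)/3$, and by \eqref{eq:amgm},
\[
\beta=O\big((mn)^{-\delta/4}\big)=O(m^{-\delta/2}+n^{-\delta/2}).
\]
If $\delta=1$, then $\alpha_n\le\E|\hat x|^3/\sqrt n$. If $\delta<1$, then $\p(|\hat x|>t)=O(t^{-2-\delta})$, so
\[
\alpha_n\le3\int_0^\infty\min\Big(t,\frac{t^2}{\sqrt n}\Big)\p(|\hat x|>t)\,dt=O(n^{-\delta/2}).
\]
Now \eqref{eq:ab} and Theorem \ref{thm:main} give (a). Clearly (a) implies (b).

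Assume (b), and let $m=n$. Then $b=c_0n^{3/2}$ and $\eta=(x^2-1)/(c_0\sqrt n)$, with $c_0=\sqrt{\sigma^2+2}$. The lower bound in Theorem \ref{thm:main} gives $L=O(n^{-\delta/2})$. By the definition of $L$, and by \eqref{eq:jensen} applied to $\zeta$ given $s$,
\[
n\p(|x^2-1|>c_0\sqrt n)\le L,\qquad n^2\p(s^2>c_0n^{3/2})\le8L .
\]
By monotonicity these imply the two tail conditions in (c). If $\delta=1$, then also
\[
\E|x^2-1|^3\one_{|x^2-1|\le c_0\sqrt n}\le c_0^3\sqrt n\,L=O(1),
\]
so $\E x^6<\infty$.
\end{proof}

\begin{remark*}
The case $\delta=1$ proves the conjecture of \cite{DPM}. It shows that the sixth moment of $x$ assumed there is necessary, while $\E s^8<\infty$ can be weakened to $\p(|s|>t)=O(t^{-10/3})$ and no further. The conjecture has a second inequality, which compares $W$ with $(\|X\|^2-n)/(\sigma\sqrt n)$. As observed in \cite{DPM}, it follows from the first by the classical Berry--Esseen theorem.

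The statement in \cite{DPM} can also be read as allowing independent standardized entries $S_{k,i}$ with different laws and uniformly bounded moments. This case reduces to the Gaussian one. Given $X\ne0$, put $v=X/\|X\|$. The variables $(S_{k,\cdot}v)^2$ are independent, with mean $1$ and variance $2+O(\|v\|_4^4)$. Their third moments are bounded, by Rosenthal's inequality, if $\sup_{k,i}\E S_{k,i}^6<\infty$. By the Berry--Esseen theorem, the law of $\|Sv\|^2$ is within $O(m^{-1/2}+\|v\|_4^4)$ of $\chi^2_m$. Moreover $\p(\|X\|^2<n/2)=O(1/n)$ and $\E\|v\|_4^4\one_{\|X\|^2\ge n/2}\le4\E x^4/n$. So replacing $S$ by a Gaussian matrix changes $\Delta$ by $O(\ep)$, and Theorem \ref{thm:rate} applies.

Neither term of the rate can be dropped. For Gaussian $x$ and $s$, the law of $\|SX\|^2$ is that of a product of independent $\chi^2_m$ and $\chi^2_n$ variables. If one dimension tends to infinity while the other stays equal to $k$, then $W$ converges to a standardized $\chi_k^2$ variable, whose distance from $G$ is of exact order $k^{-1/2}$.
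\end{remark*}

\end{document}
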